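# Detecting higher-order coordination in sparsely firing assemblies without a rate model: a Müntz law and the cost of pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-trial tests of higher-order spiking coordination rely on a model of how firing rates depend on time and on past activity, and they are kept tractable by pruning rare spike patterns. We determine what remains detectable without a rate model, and what pruning then costs. We consider $C$ neurons observed for $T$ bins. Their baseline spiking odds are arbitrary, subject to a cap of order $1/C$ and a lower bound on mean activity. Bounded exogenous factors may act at every order outside a known set $\Lambda$, and the task is to detect uniform facilitation or suppression at order $r$.

With $n=\log T/\log\log T$ and $C\ge n^2$, the minimax detection boundary is of order $\exp(-2r\sum_{k\in\Lambda,\,k\le n}1/k)$. If patterns seen at most $N$ times are forgotten, the same law holds with $n=\log(T/N)/\log C$. When only finitely many orders lie outside $\Lambda$, both boundaries have the form $C^{-r}+(1+n)^{-2r}$ for all large $C$ and $T$. When $r$ is the only such order, we find the exact constants in three regimes.

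## Author summary

Neurons may fire together because they are coordinated or because their rates rise together. We show that in a large, sparsely firing assembly, an excess of $r$-neuron events can be detected without knowing how the rates vary. This requires enough other event sizes known to be uncoordinated: arbitrarily weak effects become detectable exactly when the reciprocals of those sizes have an infinite sum. The necessary information lies in large, rare events, which pruning removes. Recording the size of each pruned event restores the optimal rate.

## Introduction

Simultaneous spikes are evidence of coordination only to the extent that they depart from what firing rates predict. Marked point process models make this comparison by giving each set of simultaneously active neurons its own intensity [1], and excess synchrony can be expressed as a multiplicative factor [2]. Mukherjee and Babadi [3] built on these ideas to test $r^{\text{th}}$-order coordination in a single trial. Their method tracks a sparse generalized linear model whose parameters are constant over windows. Following [4], it retains only patterns that occur more than a threshold number of times. It is natural to ask whether the rate model can be dropped, and whether the pruning is harmless.

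Some assumption is unavoidable, since unrestricted rates can explain any synchrony [5,6]. Existing methods assume a time scale [7], a family of rate distributions [8], or sufficiently accurate regression estimates [9]. Separation rates have been obtained for pairwise synchronization with repeated trials [10].

Unknown rates turn the problem into one about mixtures. Minimax theory is available for mixing densities of discrete laws [11], for goodness of fit in binomial mixtures [12], and for latent covariance in Poisson mixtures [13], where the scale $\log T/\log\log T$ also appears. Müntz-type conditions have been used to establish identifiability of mixtures [14]. These results concern the mixing law itself. They do not treat a distortion of one count in the presence of other distortions, $C$ separately varying rates, or pruned observations.

Here we obtain detection boundaries for that problem, assuming sparse firing, bounded exogenous factors, and a known set of uncoordinated orders. Theorem 1 expresses the boundary through a Müntz sum, with matching bounds for every such set when $C\ge(\log T/\log\log T)^2$. Theorem 2 does the same for pruned data. Theorem 3 gives exact constants when all orders other than $r$ are uncoordinated. To our knowledge, these are the first minimax results for order-specific factors without a rate model, and for the pruning rule.

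Several tools are borrowed. The pairing of polynomial estimators with moment-matched priors is standard [15,16]. Blaschke products are a classical route to Müntz theorems [17], and Lemma 2 is a form of analytic de-Poissonization [18]. Saturation at polynomial degree $\sqrt C$ is familiar from approximate inclusion–exclusion [19].

## Materials and methods

We describe the model, the testing problem and a rate-optimal test. Table 1 collects the notation, and all proofs are in S1 Appendix.

**Table 1. Notation**

| Notation | Definition |
|---|---|
| $S_t\subseteq\{1,\dots,C\}$ | Mark in bin $t$; its order is its cardinality |
| $o_{t,c}$, $\lambda_t=\sum_c o_{t,c}$ | Baseline odds and their total |
| $h=\rho/C$ | Cap on each neuron's odds |
| $\gamma_t(S)$ | Exogenous factor of mark $S$ |
| $\Lambda$, $\Lambda_n=\Lambda\cap[1,n]$ | Reference orders |
| $R(x)=\exp(-2r\sum_{k\in\Lambda,\,k\le x}1/k)$ | Müntz factor |
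| $n_T=\log T/\log\log T$ | Highest order visible in the full record |
| $n_P=\log(T/N)/\log C$ | Highest order visible after pruning at threshold $N$ |

### Marked point process model with unspecified rates

Fix an integer $r\ge2$ and constants $\rho,B>0$, $b\in(0,1)$ and $\alpha\in(0,1/2)$. Let $\Lambda$ be a set of positive integers with $1\in\Lambda$ and $r\notin\Lambda$. Its members are the *reference orders*. Positive orders outside $\Lambda\cup\{r\}$ are *free*.

Let $(\mathcal H_t)$ be a filtration in which $\mathcal H_t$ contains the marks before bin $t$ and possibly latent variables. Writing $o^S=\prod_{c\in S}o_c$, we assume

$$
\mathbb P[S_t=S\mid\mathcal H_t]=\frac{e^{\gamma_t(S)}o_t^S}{Z_t},\qquad Z_t=\sum_S e^{\gamma_t(S)}o_t^S, \tag{1}
$$

where $o_t$ and $\gamma_t$ are $\mathcal H_t$-measurable. An assembly is *admissible* if it satisfies two conditions.

- **(A1)** Always $0\le o_{t,c}\le h$, and $T^{-1}\sum_t\lambda_t\ge b\rho$ with probability at least $1-1/T$.
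- **(A2)** Always $|\gamma_t(S)|\le B$, and $\gamma_t(S)=0$ when $|S|\in\Lambda\cup\{0\}$.

No smoothness, stationarity or form of history dependence is assumed.

Eq. (1) reparameterizes the multinomial model of [1,3]. We measure exogenous factors against the odds of the single-neuron marks, whereas [3] measures them against marginal odds. Both versions vanish for conditionally independent neurons. Our theorems use the convention in Eq. (1).

### Hypotheses and detection boundaries

We test between the following hypotheses over admissible assemblies.

- $H_0$: $\gamma_t(S)=0$ for all $t$ and all $|S|=r$.
- $H_1(\varepsilon)$: these factors are all at least $\varepsilon$, or all at most $-\varepsilon$.

The *detection boundary* $\varepsilon^*$ is the infimum of the $\varepsilon>0$ for which some test based on $S_1,\dots,S_T$ has both worst-case error probabilities at most $\alpha$.

For an integer $1\le N\le T$, the *pruned record* replaces every nonempty mark that occurs at most $N$ times by one common symbol. The boundary for tests based on this record is $\varepsilon_P^*$. Both boundaries are at most $B$, since $H_1(\varepsilon)$ is empty for $\varepsilon>B$.

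Unless stated otherwise, the constants $K$, those implicit in $\lesssim$ and $\asymp$, and the meaning of "large" depend only on $(r,\rho,b,B,\alpha)$. They do not depend on $\Lambda$ or $N$.

### A test based on event sizes

The test assigns a weight to each order. Free orders receive weight zero. The remaining weights nearly cancel under every choice of baseline odds, while the weight at order $r$ is large.

**Algorithm 1. Inference of $r^{\text{th}}$-order coordination from event sizes**

1. Set $n=\lfloor\min(\sqrt C,n_T/2)\rfloor$ for a full record, or $n=\lfloor\min(\sqrt C,n_P/4)\rfloor$ for a pruned record. We require $n\ge r$.
2. Compute the partial fraction expansion
$$
\frac1{(s+1)(s+r)}\prod_{k\in\Lambda_n,\,k>1}\frac{s-k}{s+k}=\sum_{k\in\Lambda_n\cup\{r\}}\frac{p_k}{s+k}. \tag{2}
$$
3. Set $f(k)=k!\,p_k(2\rho)^{-k}$ on $\Lambda_n\cup\{r\}$, and $f(k)=0$ elsewhere.
4. Compute $X=T^{-1}\sum_t f(|S_t|)$, with pruned bins contributing zero.
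5. Reject $H_0$ if $|X|>\theta:=14+\sqrt{2/\alpha}$.

## Results

### A Müntz law for the detection boundary

**Theorem 1.** *Under (A1)–(A2), for every $\Lambda$ and all large $C$ and $T$,*

$$
C^{-r}+R(n_T)\ \lesssim\ \varepsilon^*\ \lesssim\ R(\sqrt C)+R(n_T).
$$

*In particular, $\varepsilon^*\asymp R(n_T)$ when $C\ge n_T^2$. For fixed $\Lambda$, as $C,T\to\infty$ at any relative speed, $\varepsilon^*\to0$ if and only if $\sum_{k\in\Lambda}1/k=\infty$.*

If the reciprocals of the free orders are summable, then $R(x)\asymp(1+x)^{-2r}$, with constants depending also on that sum. The bounds then match for all large $C$ and $T$:

$$
\varepsilon^*\asymp C^{-r}+\left(\frac{\log\log T}{\log T}\right)^{2r}. \tag{3}
$$

Thinner reference sets give slower rates. Suppose $C\ge n_T^2$. If $r$ is even and $\Lambda$ consists of the odd orders, the boundary is of order $n_T^{-r}$. If $\Lambda$ consists of 1 and the primes other than $r$, it is of order $(\log\log T)^{-2r}$.

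The reduced model of [3] constrains only order $r$. Its analogue here is $\Lambda=\{1\}$, for which the boundary never tends to zero. A test that leaves all other orders free therefore needs assumptions on the rates beyond (A1).

### The cost of retaining only reliable interactions

**Theorem 2.** *Under (A1)–(A2), for every $\Lambda$, all large $C$ and $T$, and every $1\le N\le T$,*

$$
C^{-r}+R(n_P)\ \lesssim\ \varepsilon_P^*\ \lesssim\ R(\sqrt C)+R(n_P).
$$

*In particular, $\varepsilon_P^*\asymp R(n_P)$ when $C\ge n_P^2$.*

If $C\ge T^a$ for a fixed $a>0$, then $n_P\le1/a$. In that case $\varepsilon_P^*$ stays bounded away from zero, even with no free orders and $N=1$.

With finitely many free orders, $\varepsilon_P^*\asymp C^{-r}+(1+n_P)^{-2r}$. Consider a small effect $\varepsilon$ exceeding a large multiple of $C^{-r}$. The required recording lengths are

$$
T=(1/\varepsilon)^{\Theta(\varepsilon^{-1/(2r)})}\ \text{ without pruning},\qquad T=N\,C^{\Theta(\varepsilon^{-1/(2r)})}\ \text{ with pruning}.
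$$

Only the second grows with the assembly.

Algorithm 1 attains the upper bounds of both theorems whenever $n\ge r$. It also gives a confidence interval for the excess rate of $r^{\text{th}}$-order events,

$$
\Delta=\frac1T\sum_t\sum_{|S|=r}\bigl(1-e^{-\gamma_t(S)}\bigr)\,\mathbb P[S_t=S\mid\mathcal H_t].
$$

For every admissible assembly, the interval $X/f(r)\pm\theta/|f(r)|$ covers $\Delta$ with probability at least $1-\alpha/2$. Its length is of order $R(n)$.

### Exact constants

Define

$$
D=\max_{b\le x\le1}\ e^{\rho x}x^{-r}\,(x/b-1).
$$

**Theorem 3.** *Assume (A1)–(A2) with no free orders, and let $C,T\to\infty$.*

*(a) If $C/n_T^2\to\infty$, then $\varepsilon^*\sim 2D\,(2r)!\,(2n_T)^{-2r}$.*

*(b) If $C/n_T^2\to0$, then $\varepsilon^*\sim 2D\,r!\,(2C)^{-r}$.*

*(c) If $N\to\infty$, $n_P\to\infty$ and $\log n_P=o(\log C)$, then $\varepsilon_P^*\sim 2D\,(2r)!\,(2n_P)^{-2r}$.*

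The constants do not depend on $\alpha$ or $B$. In regime (b), longer recordings bring no first-order gain. When (a) and (c) both apply and $N=T^{o(1)}$, pruning multiplies the boundary by $(1+o(1))(\log C/\log\log T)^{2r}$.

### History dependence alone produces the lower bounds

The difficulty does not require latent inputs or drifting parameters.

**Proposition 1.** *The lower bounds in Theorems 1–3 persist when both hypotheses are restricted to admissible assemblies with time-independent factors and $o_t=\phi(S_{t-p},\dots,S_{t-1})$. Here $\phi$ is an unknown deterministic function, $p=\lceil K\log T\rceil$ for a sufficiently large $K$, and the $p$ initial marks are independent and uniform.*

## Discussion and concluding remarks

### Relations to model-based tests of coordination

Our results do not contradict the guarantees of [3], which assume a rate model. They show how far such guarantees could extend without one. With all other orders free, no procedure is uniformly consistent against vanishing effects. With all other orders uncoordinated, consistency is possible as $C$ and $T$ grow, at exactly the rate in Eq. (3). Theorem 1 covers the reference sets in between.

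### Insights into rare spiking events

Pruning is motivated by the small probability of each discarded mark. However, the *sizes* of rare marks constrain the distribution of firing rates, and hence the number of $r^{\text{th}}$-order events to be expected by chance. Algorithm 1 needs only a histogram of event sizes. Keeping that histogram alongside the reliable marks recovers the upper bound of Theorem 1.

### Extensions

Three questions remain open. Our bounds need not match when $C$ is smaller than the squared visible order and the free orders have a divergent reciprocal sum. We have not found the exact constant for $C\asymp n_T^2$, or for pruning at a fixed $N$. Our lower bounds also use nearly silent bins, so a positive floor on the rates could change the boundary.

Theorem 2 concerns procedures that forget pruned marks entirely, and does not cover their reuse as history regressors. Algorithm 1 establishes attainability; it has not been tuned or evaluated on recordings.

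## Supporting information

### S1 Appendix. Proofs

Let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. The coefficient of $x^k$ in $\mathcal T_n(1+2x)$ is

$$
t_{n,k}=\frac{4^k}{(2k)!}\prod_{i=0}^{k-1}(n^2-i^2).
$$

Thus $t_{n,k}\le\mathcal T_n(3)\le6^n$, and $t_{n,r}\sim(2n)^{2r}/(2r)!$ as $n\to\infty$. We use two classical inequalities [17].

- *Bernstein.* A trigonometric polynomial of degree at most $n$ that is bounded by 1 on $\mathbb R$ has derivative bounded by $n$ there.
- *V. A. Markov.* If a real polynomial of degree at most $n$ is bounded by 1 on $[0,1]$, its coefficient of $x^k$ has modulus at most $t_{n,k}$.

The function $R$ is nonincreasing, and comparison with the harmonic series gives $R(Kx+K)\asymp R(x)$ for fixed $K\ge1$. We write $\|\sigma\|$ for the total mass of $|\sigma|$, and $e_k(o)=\sum_{|S|=k}o^S$.

#### A. Two Blaschke products

**Lemma 1.** *Let $n\ge r$ be an integer.*

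*(i) The polynomial $p(x)=\sum_kp_kx^k$ defined by Eq. (2) satisfies $|p|\le1$ on $[0,1]$ and $|p_r|\asymp1/R(n)$.*

*(ii) For each real $\xi\ge n+1$, there is a signed measure $\sigma$ on $(0,1)$ with $\|\sigma\|\le6$ and*

$$
\int x^s\,d\sigma=m_\xi(s):=\frac{s}{(s+1)^3}\,\frac{\xi-s}{\xi+s}\prod_{k\in\Lambda_n}\frac{k-s}{k+s},\qquad s\ge0.
$$

*Moreover, $|m_\xi(r)|\gtrsim R(n)$.*

*Proof.* Put $\Pi=\prod_{k\in\Lambda_n}(k+r)/|k-r|$. The differences $\log\frac{k+r}{|k-r|}-\frac{2r}k$ are absolutely summable over $k\ne r$, so $\Pi\asymp1/R(n)$.

(i) Eq. (2) is the Laplace transform of $u\mapsto p(e^{-u})$. At $s=iy$ its modulus is at most $(1+y^2)^{-1}$, so Fourier inversion gives $|p|\le1/2$ on $[0,1]$. The residue at $-r$ has modulus $\Pi/(r+1)$.

(ii) The rational function $m_\xi$ vanishes at infinity and has only negative poles. It is therefore the Laplace transform of a real, exponentially decaying function $\varphi$ on $(0,\infty)$, which we extend by zero. Let $\sigma$ be the image of $\varphi(u)\,du$ under $x=e^{-u}$.

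With sums over $k\in\Lambda_n\cup\{\xi\}$, put $d=2\sum1/k$. The Fourier transform of $\varphi(\cdot+d)$ is

$$
\Phi(y)=\frac{iy}{(1+iy)^3}e^{i\vartheta(y)},\qquad \vartheta(y)=2\sum\Bigl(\frac yk-\arctan\frac yk\Bigr).
$$

We have $\vartheta'(y)=2\sum y^2/(k(k^2+y^2))\le|y|\sum k^{-2}\le2|y|$. Hence $|\Phi|\le(1+y^2)^{-1}$ and $|\Phi'|\le4(1+y^2)^{-1/2}$. By Cauchy–Schwarz and Plancherel,

$$
\|\sigma\|^2\le\pi\int(1+u^2)\,\varphi(u+d)^2\,du=\tfrac12\bigl(\|\Phi\|_2^2+\|\Phi'\|_2^2\bigr)\le\tfrac{33\pi}4<36.
$$

Finally, $(\xi-r)/(\xi+r)\ge1/(2r+1)$, so $|m_\xi(r)|\gtrsim1/\Pi$. ∎

#### B. From a common rate to unequal rates

For weights $f$, define

$$
P(\lambda)=\sum_kf(k)\frac{\lambda^k}{k!},\qquad g(j)=\sum_kf(k)\binom jkh^k,\qquad G(o)=\sum_kf(k)e_k(o).
$$

Let $J$ be a sum of independent Bernoulli variables with means $o_c/h$. Since $h^k\,\mathbb E\binom Jk=e_k(o)$,

$$
G(o)=\mathbb E\,g(J),\qquad \mathbb E[hJ]=\textstyle\sum_co_c,\qquad \operatorname{Var}(hJ)\le h\rho. \tag{4}
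$$

**Lemma 2.** *Suppose $P$ has degree at most $n$ and $|P|\le1$ on $[0,L]$, where $L>\rho$. Put $\tau=n\sqrt{h/(L-\rho)}$. Then $|f(k)|\le k!\,6^nL^{-k}$, and for $j=0,\dots,C$,*

$$
|g(j)-P(hj)|\le\omega(\tau):=\frac e{2\pi}\int_{\mathbb R}e^{-2y^2/\pi^2}\bigl(e^{\tau|y|}-1\bigr)\,dy.
$$

*Here $\omega(1)<12$, and $\omega(\tau)\to0$ as $\tau\to0$.*

*Proof.* The bound on $f$ is Markov's inequality. The case $j=0$ is trivial. For $j\ge1$, $g(j)/j!$ is the coefficient of $z^j$ in $e^zP(hz)$. Cauchy's formula on $|z|=j$ gives

$$
g(j)-P(hj)=\frac{j!}{2\pi j^j}\int_{-\pi}^{\pi}e^{je^{iv}-ijv}\bigl(P(hje^{iv})-P(hj)\bigr)\,dv.
$$

The trigonometric polynomial $\psi(\zeta)=P(L\sin^2(\zeta/2))$ has degree at most $n$ and is bounded by 1 on $\mathbb R$. Applying Bernstein's inequality to every term of its Taylor series gives $|\psi(\zeta+w)-\psi(\zeta)|\le e^{n|w|}-1$ for real $\zeta$ and complex $w$.

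Set $\zeta(v)=2\arcsin(\sqrt{hj/L}\,e^{iv/2})$. Then $\zeta(0)$ is real, $\psi(\zeta(v))=P(hje^{iv})$, and $|\zeta'(v)|\le\sqrt{hj/(L-\rho)}$. It follows that

$$
|P(hje^{iv})-P(hj)|\le e^{\tau\sqrt j|v|}-1.
$$

Now use $j!\le e\,j^{j+1/2}e^{-j}$ and $1-\cos v\ge2v^2/\pi^2$, and substitute $y=\sqrt j\,v$. Gaussian integration gives $\omega(1)\le e\sqrt{\pi/2}\,e^{\pi^2/8}<12$. The limit at zero follows by dominated convergence. ∎

#### C. Upper bounds in Theorems 1 and 2

Let $f$ be supported on $\Lambda_n\cup\{0,r\}$. By Eq. (1) and (A2),

$$
\mathbb E[f(|S_t|)\mid\mathcal H_t]=\frac{G(o_t)+f(r)E_t}{Z_t},\qquad E_t=\sum_{|S|=r}\bigl(e^{\gamma_t(S)}-1\bigr)o_t^S. \tag{5}
$$

Here $1\le Z_t\le e^{B+\rho}$ and $\Delta=T^{-1}\sum_tE_t/Z_t$.

Let $\bar X$ be the time average of Eq. (5). Write $X_F$ and $X_P$ for the statistic computed from the full and pruned records. Martingale differences are orthogonal, and $\mathbb P[|S_t|=k\mid\mathcal H_t]\le e^B\rho^k/k!$. There are at most $(C+1)^n$ marks of order at most $n$, and each pruned mark occupies at most $N$ bins. Therefore

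$$
\mathbb E(X_F-\bar X)^2\le\frac1T\min\Bigl\{\max f^2,\ e^B\sum_kf(k)^2\frac{\rho^k}{k!}\Bigr\},\qquad |X_F-X_P|\le\frac NT(C+1)^n\max|f|. \tag{6}
$$

For weights as in Lemma 2, with $K$ depending also on $L$, this gives

$$
\max|f|\le(Kn)^n,\qquad \mathbb E(X_F-\bar X)^2\le(Kn)^n/T. \tag{7}
$$

Take $n$ from Algorithm 1. If $n<r$, the claimed upper bound is of constant order and follows from the trivial bound $B$. Otherwise $P(\lambda)=p(\lambda/2\rho)$. Lemmas 1 and 2, with $L=2\rho$ and $\tau=n/\sqrt C\le1$, together with Eq. (4), give $|G|\le13$ and $|f(r)|\asymp1/R(n)$.

For a full record, $(Kn)^n\le T^{1/2+o(1)}\le T$. For a pruned record and large $C$, we have $\max|f|\le C^n$ and $C^{4n}\le T/N$, so both quantities in Eq. (6) are at most 1. In either case, Chebyshev's inequality yields

$$
\mathbb P\bigl[\,|X-f(r)\Delta|>\theta\,\bigr]\le\alpha/2.
$$

This proves the coverage statement. It also controls the type I error, since $\Delta=0$ under $H_0$.

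For the power, summing successively over $r$ distinct indices gives

$$
(\lambda_t-rh)_+^r\le r!\,e_r(o_t)\le\lambda_t^r. \tag{8}
$$

Under $H_1(\varepsilon)$, the $E_t$ share a sign and $|E_t|\ge e^{-B}\varepsilon\,e_r(o_t)$. For $C\ge2r/b$, (A1), Eq. (8) and Jensen's inequality give $|\Delta|\gtrsim\varepsilon$ with probability at least $1-1/T$. On that event $|f(r)\Delta|>2\theta$ once $\varepsilon\ge KR(n)$. The type II error is then at most $\alpha/2+1/T\le\alpha$. By the choice of $n$, $R(n)$ has the order stated in the theorems. ∎

#### D. Lower bounds in Theorems 1 and 2

Take an integer $n\ge r$, numbers $x_*\in(0,1]$ and $\kappa>0$, and a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,1]^C$, written in its Jordan decomposition. Put $s(S)=\int x^Sd\sigma$ and $\bar x=C^{-1}\sum_cx_c$. Define

$$
\nu_0=\delta_{x_*\mathbf 1}+\kappa\sigma_+,\qquad \nu_1=\delta_{x_*\mathbf 1}+\kappa\sigma_-,\qquad M_i(S)=\int x^Sd\nu_i.
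$$

Let $\gamma^0\equiv0$. Let $\gamma^1(S)=\log(M_0(S)/M_1(S))$ for $|S|\le n$, and $\gamma^1(S)=0$ otherwise. Set

$$
Z_i(x)=\sum_Se^{\gamma^i(S)}(hx)^S,\qquad W_i=\int Z_i\,d\nu_i,\qquad dF_i=Z_i\,d\nu_i/W_i.
$$

*Assembly $i$* draws the $x_t$ independently from $F_i$, and has odds $o_t=hx_t$ and factors $\gamma^i$. In assembly 0 the neurons are conditionally independent.

**Lemma 3.** *Suppose $h\le1$, $\gamma^1$ satisfies (A2), and $\int\bar x\,dF_i\ge b+\eta$ for $i=0,1$, where $\eta>0$ and $e^{-2\eta^2T}\le1/T$. Then both assemblies are admissible, and the following hold.*

*(i) The total variation distance between their full records is at most $2T\sum_{k>n}\rho^k/k!$. It is zero if $n\ge C$.*

*(ii) If*

$$
\sum_{|S|>n}h^{|S|}s(S)=0, \tag{9}
$$

*the distance between their pruned records is at most $2T(eTh^{n+1}/N)^N$.*

*Proof.* Hoeffding's inequality gives (A1). The marks of assembly $i$ are independent, with common law

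$$
Q_i(S)=e^{\gamma^i(S)}h^{|S|}M_i(S)/W_i.
$$

Thus $W_0Q_0(S)=W_1Q_1(S)$ for $|S|\le n$, and the two laws agree conditionally on $|S|\le n$. For $|S|>n$, the facts $\gamma^i(S)=0$ and $Z_i\ge1$ give $Q_i(S)\le h^{|S|}$. This proves (i).

The difference $W_0-W_1$ is $\kappa$ times the sum in Eq. (9). Under that condition, $Q_0=Q_1$ on marks of order at most $n$. The records obtained by replacing all larger marks with the common symbol therefore have the same law. These censored records determine the pruned records unless some larger mark occurs more than $N$ times. That event has probability at most

$$
\sum_{|S|>n}\binom T{N+1}Q_i(S)^{N+1}\le T\,(eTh^{n+1}/N)^N.
$$

This proves (ii). ∎

No test has both errors at most $\alpha$ if the distance is below $1-2\alpha$. In every application below, the distance tends to zero.

For Theorems 1 and 2, we use measures with $\|\sigma\|\le6$ and $s(S)=0$ for $|S|\in\Lambda_n\cup\{0\}$. Choose $x_*=1$ and $6\kappa=\min\{B,(1-b)/(1+b)\}$. Then $1\le M_i\le1+6\kappa$, so (A2) holds. Since $Z_i$ is increasing in each coordinate,

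$$
F_i(\{\mathbf 1\})\ge(1+6\kappa)^{-1}\ge(1+b)/2.
$$

Lemma 3 therefore applies for large $T$. If $s(S)>0$ for $|S|=r$, then $\gamma^1(S)\ge\kappa s(S)/(1+6\kappa)$ for these marks.

*The term $C^{-r}$.* Average the measures

$$
2^{1-r}\bigotimes_{c\in A}(\delta_1-\delta_0)\otimes\bigotimes_{c\notin A}\delta_0 \tag{10}
$$

over all sets $A$ of $r$ neurons. The result has $\|\sigma\|\le2$. Its moments are $s(S)=2^{1-r}/\binom Cr$ for $|S|=r$ and zero otherwise. With $n=C$, the two records have identical laws. Hence $\varepsilon_P^*\ge\varepsilon^*\gtrsim C^{-r}$.

*The Müntz term.* Place the measure of Lemma 1(ii) on the diagonal of $[0,1]^C$, with its sign chosen to make the $r^{\text{th}}$ moment positive. Then $\gamma^1(S)\gtrsim R(n)$ for $|S|=r$.

We can choose $\xi$ so that Eq. (9) holds. For $k>n$, $m_\xi(k)$ has the sign of $(-1)^{|\Lambda_n|}(\xi-k)$. The continuous function

$$
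\xi\mapsto\sum_{n<k\le C}\binom Ckh^km_\xi(k)
$$

therefore has weakly opposite signs at $n+1$ and $\max(C,n+1)$, and vanishes somewhere between them.

For Theorem 1, take $n=\lceil2n_T\rceil+r$. The bound in Lemma 3(i) tends to zero by Stirling's formula.

For Theorem 2, take $n=\lceil8n_P\rceil+r$. For large $C$ we have $h\le C^{-1/2}\le1/(2e)$, so $eTh^{n+1}/N\le\frac12(N/T)^3$. Considering $N\le\sqrt T$ and $N>\sqrt T$ separately, the bound in Lemma 3(ii) is at most $2\max\{T^{-1/2},\,T2^{-\sqrt T}\}$, which tends to zero.

In the two cases, $R(n)\asymp R(n_T)$ and $R(n)\asymp R(n_P)$ respectively. ∎

#### E. Proof of Theorem 3

**Lower bounds.** Consider a sequence of exchangeable signed measures satisfying

$$
\|\sigma\|\le2,\qquad \int\bar x\,d|\sigma|\to0,\qquad s(S)=s_r\mathbf 1\{|S|=r\}\ \text{ for }|S|\le n, \tag{11}
$$

with $s_r>0$. Fix $x_*\in(b,1]$ and $0<\kappa<e^{\rho x_*}(x_*/b-1)$.

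Exchangeability gives $\int x^Sd|\sigma|\to0$ for $|S|=r$. Hence $\gamma^1(S)\sim\kappa s_rx_*^{-r}\to0$ at order $r$, and $\gamma^1$ vanishes at all other orders. Also $Z_i(x_*\mathbf 1)\to e^{\rho x_*}$.

Each of $\sigma_\pm$ has mass at most 1, and $Z_i(x)\le1+e^B(e^{\rho\bar x}-1)$. Thus $\int Z_i\,d\sigma_\pm\le1+o(1)$, and

$$
\liminf\int\bar x\,dF_i\ge\frac{x_*e^{\rho x_*}}{e^{\rho x_*}+\kappa}>b.
$$

Lemma 3 applies. Optimizing over $x_*$ and $\kappa$ shows that the boundary is at least $(1-o(1))Ds_r$, provided the relevant distance tends to zero.

For (b), the average of the measures in Eq. (10) satisfies Eq. (11) with $n=C$ and $s_r\sim2\,r!\,(2C)^{-r}$. The distance is zero.

For (a) and (c), take nodes $x_i=\sin^2(i\pi/2n)$ for $0\le i\le n$. Let $\ell_i$ be the coefficient of $x^r$ in the $i^{\text{th}}$ Lagrange basis polynomial:

$$
\ell_i=\frac{(-1)^{n-r}\,e_{n-r}\bigl((x_j)_{j\ne i}\bigr)}{\prod_{j\ne i}(x_i-x_j)}.
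$$

Its sign is $(-1)^{r+i}$. Since $\mathcal T_n(1-2x_i)=(-1)^i$, interpolation gives $\sum_i|\ell_i|=t_{n,r}$. The measure $\sigma_n=(2/t_{n,r})\sum_i\ell_i\delta_{x_i}$ therefore has norm 2. Its moments of orders $0,\dots,n$ vanish, except the $r^{\text{th}}$, which equals $2/t_{n,r}$.

Integrating $(1-x)\mathcal T_{n-1}(1-2x)$ against $\sigma_n$ shows that

$$
\int(1-x)\,d|\sigma_n|\ge2t_{n-1,r}/t_{n,r}\to2.
$$

Hence $\int x\,d|\sigma_n|\to0$.

For real $k>0$, the moment $\int x^kd\sigma_n$ is a nonzero exponential sum in $k$ with $n$ terms. By Rolle's theorem it has at most $n-1$ zeros, counted with multiplicity. These are exactly $\{1,\dots,n\}\setminus\{r\}$, so its sign for $k>n$ is $(-1)^{n-r}$.

Placed on the diagonal, $\sigma_n$ and $\sigma_{n+1}$ thus give weakly opposite signs to the sum in Eq. (9). Some convex combination of them satisfies both Eq. (9) and Eq. (11), with $s_r\sim2\,(2r)!\,(2n)^{-2r}$.

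Fix $\eta>0$. In (a), take $n=\lceil(1+\eta)n_T\rceil$. The bound in Lemma 3(i) is then $T^{-\eta+o(1)}$. In (c), take $n=\lceil(1+\eta)n_P\rceil$. The bound in Lemma 3(ii) is then at most $2T(T/N)^{-(\eta-o(1))N}$. This tends to zero, because $N\to\infty$ and $T/N\to\infty$ imply $N\log(T/N)/\log T\to\infty$. Letting $\eta\to0$ proves the lower bounds.

**Upper bounds.** By the definition of $D$, the function

$$
w_0(\lambda)=D(\lambda/\rho)^r+e^\lambda\bigl(1-\lambda/(b\rho)\bigr)
$$

is nonnegative on $[0,\rho]$, and $w_0(0)=1$. Fix $\eta>0$. Suppose we have weights for which $f(r)\to+\infty$, the relevant errors in Eq. (6) tend to zero, and

$$
-w_0(hj)-2\eta\le g(j)\le2\eta,\qquad j=0,\dots,C. \tag{12}
$$

Since $w_0$ is Lipschitz, Eq. (4) gives $-w_0(\lambda_t)-3\eta\le G(o_t)\le2\eta$ for large $C$. Under $H_0$, therefore, $\bar X\le2\eta$.

Set $\delta=7\eta e^\rho b^{-r}$ and

$$
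\varepsilon=\frac{r!\,(D+\delta)}{\rho^r|f(r)|}. \tag{13}
$$

There are no free orders, so $Z_t=\prod_c(1+o_{t,c})+E_t$, and the product equals $e^{\lambda_t}+o(1)$ uniformly. The ratio in Eq. (5) is increasing in $E_t$ once $f(r)$ is large. Under facilitation, $E_t\ge\varepsilon e_r(o_t)$. By Eq. (8), the ratio is then at least

$$
\delta e^{-\rho}(\lambda_t/\rho)^r+\lambda_t/(b\rho)-1-3\eta-o(1).
$$

By (A1) and Jensen's inequality, $\bar X\ge4\eta-o(1)$ with probability tending to one. Rejecting when $X>3\eta$ thus has vanishing errors.

For suppression, use weights with the same properties but with $f(r)\to-\infty$. The ratio is then decreasing in $E_t$, and $E_t\le-(1-e^{-\varepsilon})e_r(o_t)$ with $1-e^{-\varepsilon}\sim\varepsilon$. The same lower bound follows. Rejecting when either test rejects covers all of $H_1(\varepsilon)$. It remains to construct weights of both signs.

*Cases (a) and (c).* Take $n=\lfloor(1-\eta)n_T\rfloor$ or $n=\lfloor(1-\eta)n_P\rfloor$ respectively, and put $L=(1+\eta)\rho$. Fix a Taylor polynomial $w$ of $w_0$ at zero with $|w-w_0|\le\eta$ on $[0,\rho]$. Define the weights through

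$$
P(\lambda)=\tfrac12\,w(\lambda)\bigl(\pm\mathcal T_{n-\deg w}(1-2\lambda/L)-1\bigr).
$$

On $[0,\rho]$ we have $-w_0-\eta\le P\le\eta$. On $[0,L]$, $P$ is bounded independently of $n$. Since $n^2/C\to0$, Lemma 2 gives Eq. (12) for large $C$. Because $w(0)=1$,

$$
|f(r)|\sim\frac{r!\,(2n)^{2r}}{2\,(2r)!\,L^r},
$$

and both signs are available.

In (a), Eq. (7) bounds the mean squared error by $T^{-\eta+o(1)}$. In (c), $\max|f|\le(Kn)^n=(T/N)^{o(1)}$. The two quantities in Eq. (6) are then at most $T^{-1+o(1)}$ and $(T/N)^{-\eta+o(1)}$. Substituting in Eq. (13) and letting $\eta\to0$ proves (a) and (c).

*Case (b).* Choose integers $m$ with $m/\sqrt C\to\infty$ and $m=o(n_T)$. The polynomial

$$
U(x)=\left(\frac{1-\mathcal T_m(1-2x/C)}{2m^2x/C}\right)^{r+1}
$$

satisfies $U(0)=1$ and $0\le U(x)\le(C/(m^2x))^{r+1}$ on $(0,C]$. For $0\le i\le r$, put $V_i(j)=\binom jiU(j-i)$. This vanishes at integers $0\le j<i$ and equals 1 at $j=i$. For integers $i<j\le C$, it lies between 0 and $(r+1)^r(C/m^2)^{r+1}=o(1)$.

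Let $g=-\sum_iV_i$, where the sum is over either the even or the odd $i\le r$. Eq. (12) holds for large $C$, because $w_0\ge0$ and $w_0(hj)\to1$ for $j\le r$. Newton's formula gives the corresponding weights,

$$
f(k)=h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kjg(j),\qquad k\le C.
$$

They vanish for $k>\deg g=O(m)$. Since $\log C=O(\log\log T)$,

$$
\max|f|\le2(2/h)^{O(m)}=T^{o(1)},
$$

so the mean squared error in Eq. (6) tends to zero. The two parities give $f(r)\sim\pm2^{r-1}h^{-r}$. Substituting in Eq. (13) and letting $\eta\to0$ proves (b). ∎

#### F. Proof of Proposition 1

Every lower bound above uses a pair of assemblies from Lemma 3. Their mark laws satisfy

$$
e^{-B-\rho}\le Q_i(\varnothing)\le\int\frac{dF_i}{1+\rho\bar x}\le1-\frac{b\rho}{1+\rho}.
$$

All atoms of $Q_i$, and of the uniform initial law, are therefore at most a constant $q<1$.

Choose $\phi$ at random by assigning to each window of $p$ marks an independent value $hx$, with $x\sim F_i$. Until a window repeats, every bin uses a fresh draw. The process can thus be coupled to agree with assembly $i$, including its odds, up to the first repeat.

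In a sequence of independent marks, two given windows coincide with probability at most $q^p$. This holds for overlapping windows too, as one sees by revealing the later window one mark at a time. For sufficiently large $K$, the coupling fails with probability at most $T^2q^p\le T^{-3}$.

Averaged over $\phi$, the activity condition fails with probability at most $e^{-2\eta^2T}+T^{-3}\le T^{-2}$ for large $T$. By Markov's inequality for probabilities, $\phi$ is admissible with probability at least $1-1/T$. A test with both errors at most $\alpha$ on the restricted classes would therefore distinguish assemblies 0 and 1 with errors at most $\alpha+o(1)$. This is impossible, because their distance tends to zero. ∎

## References

1. Ba D, Temereanca S, Brown EN. Algorithms for the analysis of ensemble neural spiking activity using simultaneous-event multivariate point-process models. *Front Comput Neurosci*. 2014;8:6.
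2. Kass RE, Kelly RC, Loh WL. Assessment of synchrony in multiple neural spike trains using loglinear point process models. *Ann Appl Stat*. 2011;5(2B):1262–1292.
3. Mukherjee S, Babadi B. Adaptive modeling and inference of higher-order coordination in neuronal assemblies: a dynamic greedy estimation approach. *PLOS Comput Biol*. 2024.
4. Ganmor E, Segev R, Schneidman E. Sparse low-order interaction network underlies a highly correlated and learnable neural population code. *Proc Natl Acad Sci USA*. 2011;108(23):9679–9684.
5. Amarasingham A, Geman S, Harrison MT. Ambiguity and nonidentifiability in the statistical analysis of neural codes. *Proc Natl Acad Sci USA*. 2015;112(20):6455–6460.
6. Shah RD, Peters J. The hardness of conditional independence testing and the generalised covariance measure. *Ann Statist*. 2020;48(3):1514–1538.
7. Amarasingham A, Harrison MT, Hatsopoulos NG, Geman S. Conditional modeling and the jitter method of spike resampling. *J Neurophysiol*. 2012;107(2):517–531.
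8. Staude B, Grün S, Rotter S. Higher-order correlations in non-stationary parallel spike trains: statistical modeling and inference. *Front Comput Neurosci*. 2010;4:16.
9. Wieck-Sosa M, Haddad MFC, Ramdas A. The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.
10. Tchouanti J, Löcherbach E, Reynaud-Bouret P, Tanré E. Separation rates for the detection of synchronization of interacting point processes in a mean field frame. Application to neuroscience. arXiv:2402.01919.
11. Roueff F, Rydén T. Nonparametric estimation of mixing densities for discrete distributions. *Ann Statist*. 2005;33(5):2066–2108.
12. Kania L, Wasserman L, Balakrishnan S. Testing random effects for binomial data. arXiv:2504.13977.
13. Ali E. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
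14. Le D, Bariletto N, Rinaldo A, Ho N. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.
15. Wu Y, Yang P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans Inf Theory*. 2016;62(6):3702–3720.
16. Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
17. Borwein P, Erdélyi T. *Polynomials and Polynomial Inequalities*. New York: Springer; 1995.
18. Jacquet P, Szpankowski W. Analytical depoissonization and its applications. *Theor Comput Sci*. 1998;201:1–62.
19. Linial N, Nisan N. Approximate inclusion-exclusion. *Combinatorica*. 1990;10(4):349–365.
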